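\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
{\theorembodyfont{\rmfamily}
\newtheorem{definition}[theo]{Definition}
}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\bigskip}

\begin{document}

\title{On additive values that pass stand-alone tests: random level structures and a converse to Demange's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we describe all the efficient and additive values for transferable utility games that are individually rational on superadditive games. Each of them is a lottery over rules that merge the players along a level structure and hand the surplus of each merger to one player. Those that also satisfy a two-sided form of coalitional monotonicity are exactly the convex combinations of weighted versions of Hu and Li's equal surplus division value. We prove that an efficient, additive and individually rational value can give every coalition of a prescribed family at least its worth, in all superadditive games, if and only if these coalitions are connected in some tree on the players. We also characterize Hu and Li's value without additivity, and we bound the fraction of their gains that the values of our class can guarantee to coalitions when no such tree exists.
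\end{abstract}

\noindent\textbf{Keywords:} cooperative games, level structures, equal surplus division value, stand-alone test, hierarchical outcome.

\section{Introduction}

When the cost of a joint project is shared by a fixed formula, a group that is charged more than it would pay alone has a strong reason to object. The requirement that this should not happen is known as the stand-alone test (Faulhaber, 1975). It is also convenient that the formula be additive, so that it makes no difference whether two services are billed together or separately. One would like to know which formulas meet both demands, and for which groups.

The groups that matter often form a level structure, that is, a sequence of nested partitions of the players. Owen (1977) and Winter (1989) adapt the Shapley value to this setting, and Hu and Li (2021) adapt the equal surplus division value of Driessen and Funaki (1991). Alonso-Meijide et al.\ (2024) characterize four egalitarian values for games with level structures, all of them efficient and additive; the one they call the LESD$^2$-value is that of Hu and Li. They observe in an example that one of the four yields an allocation that two of the agents would hardly accept, and they raise the question of when each value is appropriate. That question is our starting point.

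Two other lines of work are close to ours. Weber (1988) shows that the efficient, linear and monotonic values with the dummy property are the lotteries over orders of the players; see also Derks (2005) and Clark and Montgomery-Smith (2018). The dummy property leaves the egalitarian values out of this description. Demange (2004) shows that a rooted tree on the players determines an allocation, the hierarchical outcome, which passes the stand-alone test of every connected coalition in every superadditive game. Averages of the hierarchical outcomes of one given tree are characterized in Herings et al.\ (2008) and B\'eal et al.\ (2010). If the groups are all the connected coalitions of a graph, a cycle may leave no acceptable allocation (Le Breton et al., 1992). For general families of groups, however, acceptable allocations can exist in every superadditive game without any underlying tree, as happens with the buyer--seller pairs of a market (Kaneko and Wooders, 1982; Boros et al., 1997).

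In this paper we show that level structures and trees need not be assumed, because they follow from the axioms. Throughout, individual rationality and stand-alone tests are required on superadditive games. For values that are efficient, additive and individually rational we obtain the following results.
\begin{itemize}
\item They are exactly the lotteries over rules that pay out, one by one, the surpluses of the unions of a level structure. The tests that a value passes can be read from the lottery (Theorem~\ref{th:rep}). Under two-sided coalitional monotonicity, they are exactly the convex combinations of weighted LESD$^2$-values, or equivalently the lotteries over rooted trees (Theorem~\ref{th:mon}). This is a counterpart of Weber's theorem that covers the Shapley value and the equal surplus division value alike.
\item One of them passes the tests of a given family of coalitions if and only if these coalitions are connected in some tree (Theorem~\ref{th:tree}). This is a converse to Demange's theorem for arbitrary families. It remains true if additivity is replaced by a quotient game property.
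\item With $d\geq2$ fully crossed classifications of the players, the best fraction of its gain that they can guarantee to every class tends to $1/d$ as the number of classes in each classification grows. A non-additive value guarantees the whole gain (Theorem~\ref{th:grid}).
\item The fraction that they guarantee to coalitions of $s\geq 2$ out of $n$ players is on average at most $s/n+2^{1-s}$. The equal surplus division value guarantees the first term and the Shapley value the second (Theorem~\ref{th:size}).
\end{itemize}
We also characterize the LESD$^2$-value without additivity. Among the efficient and covariant values that are symmetric among unions on each level and pass the tests of all unions, it is the only one that uses the smallest possible set of worths (Theorem~\ref{th:min}).

The paper is organized in six further sections. Section~\ref{Sec:exa} presents the questions through a cost sharing problem, Section~\ref{Sec:val} defines the values, and Section~\ref{Sec:axi} contains the characterizations. Section~\ref{Sec:fam} determines the families of coalitions that can be protected, Section~\ref{Sec:par} deals with partial guarantees, and Section~\ref{Sec:con} closes with some remarks.

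\section{An example}\label{Sec:exa}

We borrow the problem of Alonso-Meijide et al.\ (2024). Five owners share a parking area. Owners 1 and 2 use one lift and owners 3, 4 and 5 use another. Owners 1 and 3 live on a first floor and the rest on a second floor. Serving a set of owners costs 50 euros, plus 10 euros per owner, plus, for each lift that they need, 50 euros and 4 euros times the highest floor it must reach. The total is 216 euros. The unions, apart from the single owners and the whole community, are $\{1,2\}$, $\{3,4,5\}$ and $\{4,5\}$. Table~\ref{table1} shows what they pay under the four values of that paper.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\{1,2\}$ & $\{3,4,5\}$ & $\{4,5\}$\\ \hline
Cost if alone & 128 & 138 & 128\\ \hline
LED & 108 & 108 & 54\\ \hline
LESD$^1$ & 103 & 113 & 56.5\\ \hline
LESD$^2$ & 103 & 113 & 63.5\\ \hline
LESD$^3$ & 49 & 167 & 144.5\\ \hline
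\end{tabular}
\end{center}
\caption{Stand-alone costs and payments of the unions}
\label{table1}
\end{table}

The last value overcharges two unions. The first two fail for other tariffs: if only the 10 euros per owner are billed, they charge owner 3, respectively, 12.5 and 15 euros. The LESD$^2$-value overcharges no union under any subadditive tariff.

This value can be seen as a lottery. Forming $\{4,5\}$ saves 108 euros, forming $\{1,2\}$ saves 104, joining 3 to $\{4,5\}$ saves 104, and joining the two lifts saves 50. At each merger, toss a coin between the representatives of the two parts; the winner collects the saving and represents the new union. If the successive winners are 4, 1, 3 and 1, the payments are $(-40,118,10,10,118)$. The average over the sixteen outcomes is the LESD$^2$ allocation $(49.5,53.5,49.5,31.75,31.75)$. We will see that every efficient and additive rule that overcharges no single owner under subadditive tariffs is a lottery over sequences of mergers and recipients of the savings.

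Suppose now that the first-floor owners $\{1,3\}$ and the second-floor owners $\{2,4,5\}$ ask for the same protection as the unions. For every subadditive tariff there is an allocation that satisfies all these groups and all the owners. An additive rule can also accommodate either of the two new groups. We will see that no efficient and additive rule can accommodate both while still protecting the owners and the lifts.

\section{Values built on level structures}\label{Sec:val}

Fix a set $N$ of $n\geq2$ players. A coalition is a non-empty subset of $N$. A game is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is superadditive if $v(S\cup T)\geq v(S)+v(T)$ for all disjoint $S$ and $T$; a subadditive cost function $c$ corresponds to the superadditive game $-c$. A value is a map $g$ from the set of all games on $N$ to $\mathbb{R}^N$, and we write $g_C(v)=\sum_{i\in C}g_i(v)$.

By a simple game we mean a superadditive game with worths in $\{0,1\}$ and $v(N)=1$. Equivalently, the coalitions of worth 1, called winning, form a non-empty family that is closed under supersets and has no two disjoint members. The unanimity game $u_T$ is the simple game in which the winning coalitions are those containing $T$.

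A level structure $\mathcal{L}=\{\mathcal{C}_0,\ldots,\mathcal{C}_{k+1}\}$ is a sequence of partitions of $N$, each a coarsening of the previous one, where $\mathcal{C}_0$ consists of the singletons and $\mathcal{C}_{k+1}=\{N\}$. Its unions are the members of these partitions, and a union that appears on several levels is counted once. Any two unions are disjoint or nested. Conversely, a family of coalitions with this property that contains $N$ and the singletons is the set of unions of a level structure: let $\mathcal{C}_l$ consist of the maximal members among those with at most $l+1$ players.

For a union $P$, let $\lfloor P\rfloor$ be the set of its direct subordinates, that is, the maximal unions strictly contained in $P$. They partition $P$ if $|P|\geq2$. The remainder of $P$ is
$$\rho_P(v)=v(P)-\sum_{D\in\lfloor P\rfloor}v(D),$$
so that $\rho_{\{i\}}(v)=v(i)$. The remainders add up to $v(N)$, and $\rho_P(v)\geq0$ if $v$ is superadditive and $|P|\geq2$.

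The first family of values passes each remainder down the level structure in fixed proportions.

\begin{definition}
Let $\mathcal{L}$ be a level structure. Give each union $D\neq N$ a weight $\lambda_D\geq0$, with $\sum_{D\in\lfloor P\rfloor}\lambda_D=1$ whenever $|P|\geq2$. The weighted LESD$^2$-value is defined by
$$g_i(v)=\sum_{P\ni i}\rho_P(v)\prod_{D:\ i\in D\subsetneq P}\lambda_D,$$
where $P$ and $D$ range over the unions of $\mathcal{L}$.
\end{definition}

Equivalently, $g_N(v)=v(N)$ and, for every union $P$ and every $D\in\lfloor P\rfloor$,
\begin{equation}\label{eq:rec}
g_D(v)=v(D)+\lambda_D\Big(g_P(v)-\sum_{D'\in\lfloor P\rfloor}v(D')\Big).
\end{equation}
The equal weights $\lambda_D=1/|\lfloor P\rfloor|$ give the LESD$^2$-value of Hu and Li (2021). If, in addition, the only unions are $N$ and the singletons, we get the equal surplus division value.

The second family hands each remainder to one player, who need not belong to the union.

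\begin{definition}
A scheme is a pair $(\mathcal{L},r)$, where $\mathcal{L}$ is a level structure and $r$ assigns a player $r(P)\in N$ to each union $P$, with $r(\{i\})=i$. Its remainder value is defined by
$$\varphi^{\mathcal{L},r}_i(v)=\sum_{P:\ r(P)=i}\rho_P(v).$$
\end{definition}

The third family is due to Demange (2004).

\begin{definition}
Let $\tau$ be a rooted tree with vertex set $N$, and let $S_i$ consist of $i$ and all its descendants. The hierarchical outcome of $\tau$ is the value defined by
$$h^\tau_i(v)=v(S_i)-\sum_{j\text{ child of }i}v(S_j).$$
\end{definition}

We end the section with three elementary facts.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[(a)] Every hierarchical outcome is a remainder value and a weighted LESD$^2$-value.
\item[(b)] Every weighted LESD$^2$-value on $\mathcal{L}$ is a convex combination of remainder values $\varphi^{\mathcal{L},r}$ that are hierarchical outcomes and satisfy $r(P)\in P$ for all $P$.
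\item[(c)] In a simple game, $\varphi^{\mathcal{L},r}$ gives $1$ to $r(P)$, where $P$ is the smallest winning union, and $0$ to everybody else.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take as unions the sets $S_i$ and the singletons, and put $r(S_i)=i$. We call this the scheme of $\tau$. If $i$ is not a leaf, $\lfloor S_i\rfloor$ consists of $\{i\}$ and the sets $S_j$ for the children $j$ of $i$. Hence the remainder value is $h^\tau$. The same value results from giving, in each $\lfloor S_i\rfloor$, weight 1 to $\{i\}$ and weight 0 to the other members.

(b) Independently for each union $P$ with $|P|\geq2$, select one $D\in\lfloor P\rfloor$ with probability $\lambda_D$ and put $r(P)=r(D)$. For $i\in P$, the probability that $r(P)=i$ is the product in the definition of the weighted value. That value is therefore the expectation of $\varphi^{\mathcal{L},r}$. In each outcome, the unions with $r(P)=i$ form a chain from $\{i\}$ up to some union $S_i$. Their remainders add up to $v(S_i)$ minus the worths of their unselected direct subordinates. These subordinates partition $S_i\setminus\{i\}$, and each of them is $S_j$ for some $j$. Declaring these players $j$ the children of $i$ gives a tree $\tau$ rooted at $r(N)$ with $\varphi^{\mathcal{L},r}=h^\tau$.

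(c) The winning unions intersect pairwise, so they form a chain. The smallest has remainder 1. Every other winning union has exactly one winning direct subordinate, and a losing union has none. All the other remainders are thus 0.
\end{proof}

\section{Axiomatic characterizations}\label{Sec:axi}

The first two properties below are common to all the characterizations in Alonso-Meijide et al.\ (2024). The other two say that, when cooperation is never harmful, a player or a coalition has no reason to leave. None of them mentions a level structure.

\bigskip
\noindent\textbf{Efficiency.} For every game $v$, $g_N(v)=v(N)$.

\medskip
\noindent\textbf{Additivity.} For all games $v$ and $w$, $g(v+w)=g(v)+g(w)$.

\medskip
\noindent\textbf{Individual rationality.} For every superadditive game $v$ and every $i\in N$, $g_i(v)\geq v(i)$.

\medskip
\noindent\textbf{Stand-alone test for a coalition $C$.} For every superadditive game $v$, $g_C(v)\geq v(C)$. In this case we also say that $g$ \emph{protects} $C$.
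\bigskip

A coalition $S$ \emph{splits} $C$ if $S\cap C\neq\emptyset$ and $C\not\subseteq S$. A scheme $(\mathcal{L},r)$ \emph{respects} $C$ if $r(P)\in C$ whenever some $D\in\lfloor P\rfloor$ splits $C$. In words, a merger in which an incomplete part of $C$ takes part must pay its surplus to a member of $C$. The next lemma shows that a failure of this condition cannot be repaired by averaging.

\begin{lemma}\label{le:resp}
Let $g$ be a convex combination, with positive coefficients, of the remainder values of some schemes. Then $g$ satisfies efficiency, additivity and individual rationality. It protects a coalition $C$ if and only if all these schemes respect $C$.
\end{lemma}
\begin{proof}
The first assertion follows from the properties of the remainders. Singletons are always protected and respected, so let $|C|\geq2$.

Suppose that $(\mathcal{L},r)$ respects $C$, and let $v$ be superadditive. Let $Q$ be the smallest union containing $C$, and let $\mathcal{A}$ be the set of unions $P\subseteq Q$ that meet $C$. Each $P\in\mathcal{A}$ is either a singleton of $C$ or has a direct subordinate that splits $C$. In both cases $r(P)\in C$. Any other remainder paid to a member of $C$ is non-negative. Let $\mathcal{B}$ be the set of maximal unions contained in $Q\setminus C$; they partition $Q\setminus C$. Telescoping and superadditivity give
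$$\varphi^{\mathcal{L},r}_C(v)\geq\sum_{P\in\mathcal{A}}\rho_P(v)=v(Q)-\sum_{B\in\mathcal{B}}v(B)\geq v(C).$$
So $g$ protects $C$ if all its schemes respect $C$.

Conversely, suppose that in one of the schemes some $D\in\lfloor P\rfloor$ splits $C$ and $r(P)\notin C$. Choose $a\in D\cap C$ and $b\in P\setminus D$, and let $v=\max\{u_C,u_{\{a,b\}}\}$. This is a simple game, since all its winning coalitions contain $a$. The union $D$ contains $a$ and loses, while $P$ wins, so $P$ is the smallest winning union. By Lemma~\ref{le:basic}(c), this scheme pays 0 to $C$ and every scheme pays at most 1 to $C$. Hence $g_C(v)<1=v(C)$.
\end{proof}

The second lemma turns an identity between linear functions into a lottery. It is a form of the known decomposition of flows in acyclic hypergraphs (Martin et al., 1990), and it plays the role that flows in networks play for random orders (Weber, 1988; Derks, 2005).

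A \emph{move} is a triplet $e=(P_e,\mathcal{D}_e,i_e)$, where $P_e$ is a coalition, $\mathcal{D}_e$ is a possibly empty family of disjoint coalitions strictly contained in $P_e$, and $i_e\in N$. Put
$$\delta_e(v)=v(P_e)-\sum_{D\in\mathcal{D}_e}v(D).$$
A \emph{plan} is a set of moves built as follows. Initially $N$ is reached. For each reached coalition $P$, one move $e$ with $P_e=P$ is chosen, and the members of $\mathcal{D}_e$ are reached in turn.

\begin{lemma}\label{le:flow}
Let $E$ be a set of moves with coefficients $c_e>0$ such that $\sum_{e\in E}c_e\delta_e(v)=v(N)$ for every game $v$. Then there is a random plan contained in $E$ that includes each $e\in E$ with probability $c_e$.
\end{lemma}
\begin{proof}
For a coalition $S$, let $f(S)=\sum_{e:P_e=S}c_e$. Comparing the coefficients of $v(S)$ in the hypothesis gives
$$f(N)=1,\qquad f(S)=\sum_{e:\ S\in\mathcal{D}_e}c_e\quad\text{for }S\neq N.$$
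At a reached coalition $P$, choose the move $e$ with $P_e=P$ with probability $c_e/f(P)$. The equalities show that $f(P)>0$ whenever $P$ is reached. Coalitions shrink along a branch and are disjoint on different branches, so the process ends and no coalition is reached twice.

We claim that $S$ is reached with probability $f(S)$. This holds for $N$. If it holds for all coalitions larger than $S$, each move $e$ with $S\in\mathcal{D}_e$ is chosen with probability $c_e$. These events are disjoint, which proves the claim for $S$. It follows that every $e\in E$ is chosen with probability $c_e$.
\end{proof}

\begin{theo}\label{th:rep}
Let $\mathcal{F}$ be a possibly empty family of coalitions. A value satisfies efficiency, additivity, individual rationality and the stand-alone test for every $C\in\mathcal{F}$ if and only if it is a convex combination of remainder values whose schemes respect every $C\in\mathcal{F}$.
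\end{theo}
\begin{proof}
By Lemma~\ref{le:resp}, it suffices to write an efficient, additive and individually rational value $g$ as a convex combination of remainder values.

The superadditive games have non-empty interior, because $v(S)=|S|^2$ satisfies the inequalities for disjoint coalitions strictly. The function $v\mapsto g_i(v)-v(i)$ is additive, and it is non-negative on these games. An additive function that is bounded below on a non-empty open set is linear. Farkas' lemma then gives numbers $c_i(A,B)\geq0$, indexed by the unordered pairs of disjoint coalitions, such that
$$g_i(v)=v(i)+\sum_{\{A,B\}}c_i(A,B)\big(v(A\cup B)-v(A)-v(B)\big)$$
for every $v$. Give the move $(\{i\},\emptyset,i)$ coefficient 1 and the move $(A\cup B,\{A,B\},i)$ coefficient $c_i(A,B)$, and discard the moves with coefficient 0. Then
\begin{equation}\label{eq:moves}
g_i=\sum_{e:\ i_e=i}c_e\delta_e\qquad\text{for every }i\in N.
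\end{equation}
By efficiency, Lemma~\ref{le:flow} applies. In each resulting plan, every reached coalition with at least two players is partitioned into two reached coalitions. So the reached coalitions are the unions of a level structure $\mathcal{L}$. Setting $r(P_e)=i_e$ defines a scheme in which $\rho_{P_e}=\delta_e$. By (\ref{eq:moves}), $g$ is the expectation of $\varphi^{\mathcal{L},r}$.
\end{proof}

A remainder value may reward a player for the surplus of a coalition to which the player does not belong. The next property excludes this. It strengthens the coalitional monotonicity of Young (1985), in which the coalitions without $i$ keep their worths. The Shapley value, Winter's value and the four values in Table~\ref{table1} satisfy it.

\bigskip
\noindent\textbf{Two-sided coalitional monotonicity.} If $w(S)\geq v(S)$ for every $S$ containing $i$ and $w(S)\leq v(S)$ for every $S$ not containing $i$, then $g_i(w)\geq g_i(v)$.

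\begin{theo}\label{th:mon}
The following statements about a value $g$ are equivalent.
\begin{enumerate}
\item[(a)] It satisfies efficiency, additivity, individual rationality and two-sided coalitional monotonicity.
\item[(b)] It is a convex combination of weighted LESD$^2$-values, possibly on different level structures.
\item[(c)] It is a convex combination of hierarchical outcomes.
\end{enumerate}
Moreover, given any representation as in (c), $g$ protects a coalition $C$ if and only if $C$ is connected in every tree that has a positive coefficient.
\end{theo}
\begin{proof}
Statements (b) and (c) are equivalent by Lemma~\ref{le:basic}. A hierarchical outcome is a remainder value, and its formula shows that it satisfies the monotonicity property. So (c) implies (a).

Assume (a). As in the previous proof, $g$ is linear. Fix $i$, and let $E_i$ be the set of moves $(P,\mathcal{D},i)$ in which $i\in P$ and $\mathcal{D}$ is a partition of $P\setminus\{i\}$; the partition is empty if $P=\{i\}$. Let $w$ be any game with $\delta_e(w)\geq0$ for all $e\in E_i$, and define
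$$v(S)=\max\Big\{\sum_{D\in\mathcal{D}}w(D):\ \mathcal{D}\text{ is a partition of }S\setminus\{i\}\Big\}.$$
The game $v$ is superadditive and $v(i)=0$. If $i\in S$, then $w(S)\geq v(S)$ by the choice of $w$. If $i\notin S$, then $w(S)\leq v(S)$ by the definition of $v$. Monotonicity and individual rationality give
$$g_i(w)\geq g_i(v)\geq0.$$
By Farkas' lemma, $g_i$ is a non-negative combination of the functions $\delta_e$ with $e\in E_i$. So (\ref{eq:moves}) holds with moves of this kind, and efficiency allows us to apply Lemma~\ref{le:flow}. A resulting plan selects a player of $N$, partitions the other players, selects a player in each part, and so on. This is a rooted tree $\tau$ on $N$. The plan contains exactly one move $e$ with $i_e=i$, and $\delta_e=h_i^\tau$ for this move. Hence $g$ is the expectation of $h^\tau$, which is (c).

For the last assertion, by Lemma~\ref{le:resp} we must check that the scheme of $\tau$ respects $C$ exactly when $C$ is connected in $\tau$. It fails to respect $C$ if and only if some $i\notin C$ has a child $j$ such that $S_j$ splits $C$. In that case a path from $C\cap S_j$ to $C\setminus S_j$ passes through $i$, so $C$ is not connected. Conversely, if $C$ is not connected, the path between two of its members passes through some $i\notin C$, and hence through a child $j$ of $i$. Then $S_j$ contains exactly one end of the path, so it splits $C$.
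\end{proof}

That $h^\tau$ protects the connected coalitions is the result of Demange (2004). No tree can be left out of (c). Indeed, $h^\tau$ protects the two ends of each edge of $\tau$ and gives the whole of $u_N$ to the root, so $\tau$ is the only tree that can appear in a representation of $h^\tau$.

Weber's lotteries over orders appear when null players are required to get zero. In that case each scheme in Theorem~\ref{th:rep} must give the whole of $u_{\{a,b\}}$ to $a$ or $b$. So $r(P)\in\{a,b\}$ whenever $a$ and $b$ lie in different direct subordinates of $P$. This forces $\lfloor P\rfloor=\{\{r(P)\},P\setminus\{r(P)\}\}$ for $|P|\geq2$, and the scheme pays marginal contributions along an order. It respects the unions of a level structure exactly when each of them is consecutive in the order. These are the orders used by Owen (1977) and Winter (1989).

Finally, we fix a level structure $\mathcal{L}$ and single out the LESD$^2$-value without assuming additivity. The first property below is the symmetry used by Alonso-Meijide et al.\ (2024). The second says that individual amounts go to the players who generate them.

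\bigskip
\noindent\textbf{Symmetry among unions on each level.} Let $D,D'\in\mathcal{C}_l$ be contained in the same member of $\mathcal{C}_{l+1}$. If $v(R\cup D)=v(R\cup D')$ for every $R$ formed by zero or more members of $\mathcal{C}_l\setminus\{D,D'\}$, then $g_D(v)=g_{D'}(v)$.

\medskip
\noindent\textbf{Covariance.} For every game $v$ and every $a\in\mathbb{R}^N$, $g(v+a)=g(v)+a$, where $(v+a)(S)=v(S)+\sum_{i\in S}a_i$.
\bigskip

We say that $g$, or one of its components, \emph{uses} the worth of $S$ if it differs on two games that differ only at $S$.

\begin{theo}\label{th:min}
Every value that satisfies efficiency, symmetry among unions on each level and the stand-alone test for all unions of $\mathcal{L}$ uses the worth of every union. The LESD$^2$-value is the only such value that satisfies covariance and uses no other worth.
\end{theo}
\begin{proof}
Let $v(S)=-1$ for every coalition $S$. By efficiency and symmetry, each union divides its payoff equally among its direct subordinates, so $g_C(v)<0$ for every union $C$. Obtain $v'$ by raising the worth of $C$ to 0. For disjoint coalitions $S$ and $T$ we have $v'(S)+v'(T)\leq-1\leq v'(S\cup T)$, so $v'$ is superadditive. Then $g_C(v')\geq0$, and $g$ uses the worth of $C$.

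By (\ref{eq:rec}), the LESD$^2$-value is efficient, symmetric and covariant, and it uses only worths of unions. If $D\in\lfloor P\rfloor$ splits a union $C$, then $P\subseteq C$. So the schemes in Lemma~\ref{le:basic}(b) respect all unions, and the value protects them.

For uniqueness, take any game $v$ and distinct $D,D'\in\lfloor P\rfloor$. Both belong to the level just below the first one that contains $P$. Choose $a$ with $(v+a)(D)=(v+a)(D')=0$. Let $w$ agree with $v+a$ on the unions and vanish elsewhere, so that $g(w)=g(v+a)=g(v)+a$. A union that strictly contains one of $D$ and $D'$ contains both. Hence $w(R\cup D)=w(R\cup D')=0$ for every $R$ disjoint from $D\cup D'$. Symmetry gives $g_D(w)=g_{D'}(w)$, that is,
$$g_D(v)-v(D)=g_{D'}(v)-v(D').$$
Together with efficiency, this is (\ref{eq:rec}) with equal weights.
\end{proof}

\section{The families of coalitions that can be protected}\label{Sec:fam}

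In this section the groups that ask for protection may overlap in any way. We first relate the stand-alone test to a version of the quotient game property of Owen (1977). It says that the payoffs of outsiders depend only on the game in which $C$ acts as a single player.

\bigskip
\noindent\textbf{Quotient property for a coalition $C$.} If $v$ and $w$ agree on every coalition that does not split $C$, then $g_j(v)=g_j(w)$ for every $j\notin C$.

\begin{prop}\label{pr:quo}
Let $g$ satisfy efficiency and individual rationality. If $g$ has the quotient property for $C$, then it protects $C$. If $g$ is also additive, the converse holds.
\end{prop}
\begin{proof}
Let $v$ be superadditive and fix $a\in C$. Put $w(S)=v(S\cup C)$ if $a\in S$, and $w(S)=v(S\setminus C)$ otherwise. The game $w$ is superadditive and agrees with $v$ on the coalitions that do not split $C$. Therefore
$$g_C(v)=g_C(w)\geq\sum_{i\in C}w(i)=v(C).$$
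For the converse, by Theorem~\ref{th:rep} it suffices to consider a scheme that respects $C$. If $r(P)\notin C$, no direct subordinate of $P$ splits $C$, and then neither does $P$. So the remainders paid to outsiders involve no coalition that splits $C$.
\end{proof}

We will use the following theorem of Duchet (1978), Flament (1978) and Slater (1978). There is a tree with vertex set $N$ in which all the coalitions of a family $\mathcal{F}$ are connected if and only if two conditions hold:
\begin{itemize}
\item[(H1)] any pairwise intersecting members of $\mathcal{F}$ have a common player;
\item[(H2)] the intersection graph of $\mathcal{F}$ has no chordless cycle of length at least four.
\end{itemize}

\begin{theo}\label{th:tree}
The following statements about a family $\mathcal{F}$ of coalitions are equivalent.
\begin{enumerate}
\item[(a)] Some efficient, additive and individually rational value protects every $C\in\mathcal{F}$.
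\item[(b)] Some efficient and individually rational value, additive or not, has the quotient property for every $C\in\mathcal{F}$.
\item[(c)] There is a tree with vertex set $N$ in which every $C\in\mathcal{F}$ is connected.
\end{enumerate}
\end{theo}
\begin{proof}
A hierarchical outcome shows that (c) implies (a), and Proposition~\ref{pr:quo} shows that (a) implies (b). Let $g$ be as in (b), and put $p^T=g(u_T)$. By efficiency and individual rationality, each $p^T$ is a probability vector and $p^{\{i\}}$ is concentrated on $i$. Let $\mathcal{G}$ be the family of coalitions $C$ such that
\begin{equation}\label{eq:star}
p^T_j=p^{T\cup C}_j\qquad\text{whenever }T\cap C\neq\emptyset\text{ and }j\notin C.
\end{equation}
If $T$ meets $C$, the games $u_T$ and $u_{T\cup C}$ agree on the coalitions that do not split $C$. Hence $\mathcal{F}\subseteq\mathcal{G}$. We prove three facts about $\mathcal{G}$.

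\begin{itemize}
\item \emph{If $C,D\in\mathcal{G}$ intersect, then $C\cup D\in\mathcal{G}$.} Let $T$ meet $C\cup D$, say in $C$. Then $T\cup C$ meets $D$, so $p^T$, $p^{T\cup C}$ and $p^{T\cup C\cup D}$ agree outside $C\cup D$.

\item \emph{If $C,D\in\mathcal{G}$ intersect, then $C\cap D\in\mathcal{G}$.} Let $T$ meet $C\cap D$ and put $T'=T\cup(C\cap D)$. Both $p^T$ and $p^{T'}$ agree with $p^{T\cup C}$ outside $C$ and with $p^{T\cup D}$ outside $D$. So they agree outside $C\cap D$.

\item \emph{Three pairwise intersecting coalitions $A,B,C\in\mathcal{G}$ have a common player.} Suppose not. Choose $a\in B\cap C$, $b\in A\cap C$ and $c\in A\cap B$, and let $T=\{a,b,c\}$. Both $p^T$ and $p^{\{b,c\}}$ agree with $p^{T\cup B}$ outside $B$ and with $p^{T\cup C}$ outside $C$. So they agree outside $B\cap C$, and in particular on $A$. Outside $A$, both $p^{\{b,c\}}$ and $p^{\{b\}}$ agree with $p^A$, so $p^{\{b,c\}}$ vanishes there. Thus $p^T$ gives probability 1 to $A$. The same argument applies to $B$ and $C$, which contradicts $A\cap B\cap C=\emptyset$.
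\end{itemize}

Given pairwise intersecting $C_1,\ldots,C_m\in\mathcal{G}$, the coalition $C_1\cap C_2$ is in $\mathcal{G}$ and meets all the others. Induction on $m$ gives (H1). If $C_1,\ldots,C_m\in\mathcal{F}$ formed a chordless cycle with $m\geq4$, then $C_1$, $C_2$ and $C_3\cup\cdots\cup C_m$ would be pairwise intersecting members of $\mathcal{G}$. They would have no common player, since no $C_t$ with $t\geq3$ meets both $C_1$ and $C_2$. This proves (H2), and (c) follows.
\end{proof}

The obstruction is not caused by games with an empty core. Suppose that an efficient and additive value is individually rational and passes the tests of $\mathcal{F}$ merely in the simple games with a veto player, all of which have a non-empty core. If $T$ meets $C\in\mathcal{F}$, the players outside $C$ get zero in $u_C$ and in $\max\{u_C,u_T\}$. The identity
$$u_C+u_T=u_{C\cup T}+\max\{u_C,u_T\}$$
then yields (\ref{eq:star}), and the same proof gives (c).

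In the example of Section~\ref{Sec:exa}, the tree with edges $12,13,34,45$ serves the unions and $\{1,3\}$. The tree with edges $12,24,34,45$ serves the unions and $\{2,4,5\}$. A tree serving both lifts and both floors would contain the edges $12$ and $13$ and also a path from 2 to 3 that avoids 1, which is impossible.

Level structures themselves are obtained if we add a weak egalitarian demand: every member of a protected group should have a stake in its worth.

\begin{coro}
A family $\mathcal{F}$ consists of unions of one level structure if and only if there is an efficient, additive and individually rational value $g$ that protects every $C\in\mathcal{F}$ and is such that $g_i$ uses the worth of $C$ whenever $i\in C\in\mathcal{F}$.
\end{coro}
\begin{proof}
In the LESD$^2$-value, the worth of a union has a positive coefficient in the payoff of each of its members. Conversely, suppose that $C,D\in\mathcal{F}$ intersect and are not nested. Then $C$ splits $D$. By Proposition~\ref{pr:quo}, the payoff of a player in $C\setminus D$ does not use the worth of $C$.
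\end{proof}

\section{Partial guarantees}\label{Sec:par}

When no tree exists, Theorem~\ref{th:rep} also measures how much protection is lost. Let $g$ be efficient and individually rational, and let $|C|\geq2$. The \emph{guarantee} $\gamma_g(C)$ is the largest $\alpha\in[0,1]$ such that
$$g_C(v)-\sum_{i\in C}v(i)\ \geq\ \alpha\Big(v(C)-\sum_{i\in C}v(i)\Big)$$
for every superadditive game $v$. Thus $g$ protects $C$ if and only if $\gamma_g(C)=1$. The guarantee of a convex combination of values is at least the same combination of their guarantees.

We first consider players classified by several crossed attributes, such as building and floor. For $d,m\geq2$, let $N=\{1,\ldots,m\}^d$ and call \emph{classes} the coalitions $H_{j,t}=\{x\in N:x_j=t\}$. The next result says that, for large $m$, an additive value can do little better than select one attribute by lot.

\begin{theo}\label{th:grid}
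Let $N=\{1,\ldots,m\}^d$ with $d,m\geq2$.
\begin{enumerate}
\item[(a)] Some efficient and individually rational value protects every class.
\item[(b)] An average of $d$ LESD$^2$-values guarantees at least $1/d$ to every class.
\item[(c)] Every efficient, additive and individually rational value guarantees at most $1/d+(d-1)/m$ to some class.
\end{enumerate}
\end{theo}
\begin{proof}
(a) Only superadditive games $v$ need attention. The game $w(S)=v(S)-\sum_{x\in S}v(x)$ is superadditive and non-negative. If $w(N)=0$, then $w=0$ and we pay each player $x$ the amount $v(x)$. Otherwise put
$$q_{j,t}=\frac{1}{w(N)}\Big(w(H_{j,t})+\frac1m\Big(w(N)-\sum_{t'=1}^m w(H_{j,t'})\Big)\Big).$$
Then $q_{j,t}\geq w(H_{j,t})/w(N)\geq0$ and $\sum_tq_{j,t}=1$. Pay $x$ the amount $v(x)+w(N)\prod_jq_{j,x_j}$. This is efficient and individually rational, and the class $H_{j,t}$ receives its members' individual worths plus $w(N)q_{j,t}\geq w(H_{j,t})$.

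(b) For each $j$, take the level structure whose unions are $N$, the singletons and the classes $H_{j,1},\ldots,H_{j,m}$. Its LESD$^2$-value guarantees 1 to these classes and at least 0 to the others. Average these $d$ values.

(c) For $z\in N$, let $v_z=\max_j u_{H_{j,z_j}}$. All its winning coalitions contain $z$, so it is a simple game, and its individual worths are zero. Fix a scheme with remainder value $\varphi$. Let $r_{j,t}$ be the player who receives the remainder of the smallest union containing $H_{j,t}$. By Lemma~\ref{le:basic}(c), $\varphi(v_z)$ gives the whole unit to one of the players $r_{j,z_j}$. Therefore
$$\sum_{j=1}^d\varphi_{H_{j,z_j}}(v_z)\leq1+\big|\{(j,j'):\ j\neq j',\ r_{j,z_j}\in H_{j',z_{j'}}\}\big|.$$
Draw $z$ uniformly. Since $z_{j'}$ is independent of $z_j$, each ordered pair is counted with probability $1/m$. The expectation of the left side is thus at most $1+d(d-1)/m$. By Theorem~\ref{th:rep}, the same bound holds for every efficient, additive and individually rational value. If such a value guarantees $\alpha$ to all classes, the left side is at least $d\alpha$ for every $z$, and (c) follows.
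\end{proof}

Part (a), applied to the four groups $\{1\}$, $\{2\}$, $\{3\}$ and $\{4,5\}$ and followed by equal surplus division within $\{4,5\}$, gives the allocation announced in Section~\ref{Sec:exa}.

We now let every coalition object. In this case the egalitarian and the marginalist principles together account for all the protection that additivity allows, up to a factor of two.

\begin{theo}\label{th:size}
Let $2\leq s\leq n$. For every efficient, additive and individually rational value, the average guarantee of the coalitions of $s$ players is at most
$$\frac sn+2^{1-s}.$$
To each of these coalitions, the equal surplus division value guarantees at least $s/n$ and the Shapley value guarantees at least $2^{1-s}$.
\end{theo}
\begin{proof}
For $|C|=s$, let $v_C$ be the game in which $S$ wins if $C\subseteq S$, or if $S$ meets $C$ and $|S|>n/2$. Any two winning coalitions intersect, so this is a simple game. Its individual worths are zero, and hence $\gamma_g(C)\leq g_C(v_C)$.

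Fix a scheme $(\mathcal{L},r)$. The unions with more than $n/2$ players form a chain; let $Q$ be the smallest. Call blocks the direct subordinates of $Q$ and the set $N\setminus Q$. They are disjoint, cover $N$ and have at most $n/2$ players each. If $C$ is contained in no block, then $Q$ wins in $v_C$ and none of its direct subordinates does, so the whole unit goes to $r(Q)$. For $C$ drawn uniformly among the coalitions of $s$ players, the expectation of $\varphi^{\mathcal{L},r}_C(v_C)$ is therefore at most
$$\Pr\big(r(Q)\in C\big)+\sum_{B\text{ block}}\Pr(C\subseteq B)\leq\frac sn+\sum_{B\text{ block}}\Big(\frac{|B|}n\Big)^s\leq\frac sn+2^{1-s}.$$
Theorem~\ref{th:rep} extends this bound to every value in the statement.

The other two values are covariant, so we may take $v$ superadditive with zero individual worths. Such a game is monotone. The equal surplus division value pays $C$ the amount $(s/n)v(N)\geq(s/n)v(C)$.

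By Owen (1972), the Shapley payoff of $i$ is the integral over $x\in[0,1]$ of the expected marginal contribution of $i$ to a set containing each other player independently with probability $x$. Fix $x$ and condition on the part $R$ of this set that lies outside $C$. Let $f(t)$ be the average of $v(R\cup A)$ over the sets $A\subseteq C$ with $|A|=t$. Then $f$ is non-decreasing and $f(s)-f(0)\geq v(C)$. The conditional expected marginal contributions of the members of $C$ add up to
$$s\sum_{t=0}^{s-1}\binom{s-1}{t}x^t(1-x)^{s-1-t}\big(f(t+1)-f(t)\big)\geq s\min\{x,1-x\}^{s-1}v(C).$$
The integral of the right side over $[0,1]$ is $2^{1-s}v(C)$.
\end{proof}

The average of these two values is the consensus value of Ju et al.\ (2007). It therefore attains at least half of the upper bound for all sizes at once.

\begin{coro}\label{co:log}
The largest guarantee that an efficient, additive and individually rational value can give to all coalitions of at least two players is $(1+o(1))(\log_2n)/n$ as $n\to\infty$.
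\end{coro}
\begin{proof}
Let $\ell=\log_2n$. Taking $s=\lceil\ell\rceil$ in Theorem~\ref{th:size} gives the upper bound $(\ell+3)/n$. Now mix the Shapley value, with coefficient $1/\ell$, and the equal surplus division value. If $s\leq\ell-2\log_2\ell$, the guarantee is at least $2^{1-s}/\ell\geq2\ell/n$. Otherwise it is at least $(1-1/\ell)(\ell-2\log_2\ell)/n$.
\end{proof}

Without additivity a guarantee of $1/\sqrt n$ is possible. Indeed, Bachrach et al.\ (2009) show that a total of $\sqrt n\,v(N)$ suffices to give every coalition its worth in a non-negative superadditive game.

\section{Concluding remarks}\label{Sec:con}

We have shown that dividing surpluses along a random level structure is the general form of an efficient and additive value that is individually rational on superadditive games. For a community with a given level structure that wants an additive and two-sided monotonic rule, Theorem~\ref{th:mon} lists all the efficient options that protect its unions. They include the values of Winter and of Hu and Li, and Theorem~\ref{th:min} gives a reason to choose the latter when worths are costly to obtain. Groups that cannot be drawn on a tree can be fully protected by an efficient and individually rational rule only if both additivity and the quotient property are given up.

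The domain on which the tests are imposed matters. On convex games the Shapley value passes all of them (Shapley, 1971), so our negative results do not apply there. It would be interesting to study intermediate classes of games. Two other questions remain open. One is to find the best additive guarantee for an arbitrary family of coalitions. The other is to determine which families can be protected by coalitionally monotonic values that are not additive.

\section*{References}

\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2024). On egalitarian values for cooperative games with level structures. arXiv:2401.16938.

\noindent Bachrach Y, Elkind E, Meir R, Pasechnik D, Zuckerman M, Rothe J, Rosenschein JS (2009). The cost of stability in coalitional games. In: Algorithmic Game Theory, Lecture Notes in Computer Science 5814, Springer, 122-134.

\noindent B\'eal S, R\'emila E, Solal P (2010). Rooted-tree solutions for tree games. European Journal of Operational Research 203, 404-408.

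\noindent Boros E, Gurvich V, Vasin A (1997). Stable families of coalitions and normal hypergraphs. Mathematical Social Sciences 34, 107-123.

\noindent Clark JN, Montgomery-Smith S (2018). Shapley-like values without symmetry. arXiv:1809.07747.

\noindent Demange G (2004). On group stability in hierarchies and networks. Journal of Political Economy 112, 754-778.

\noindent Derks J (2005). A new proof for Weber's characterization of the random order values. Mathematical Social Sciences 49, 327-334.

\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spektrum 13, 15-30.

\noindent Duchet P (1978). Propri\'et\'e de Helly et probl\`emes de repr\'esentation. In: Probl\`emes Combinatoires et Th\'eorie des Graphes, Colloques Internationaux du CNRS 260, 117-118.

\noindent Faulhaber GR (1975). Cross-subsidization: pricing in public enterprises. American Economic Review 65, 966-977.

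\noindent Flament C (1978). Hypergraphes arbor\'es. Discrete Mathematics 21, 223-227.

\noindent Herings PJJ, van der Laan G, Talman D (2008). The average tree solution for cycle-free graph games. Games and Economic Behavior 62, 77-92.

\noindent Hu XF, Li DF (2021). The equal surplus division value for cooperative games with a level structure. Group Decision and Negotiation 30, 1315-1341.

\noindent Ju Y, Borm P, Ruys P (2007). The consensus value: a new solution concept for cooperative games. Social Choice and Welfare 28, 685-703.

\noindent Kaneko M, Wooders MH (1982). Cores of partitioning games. Mathematical Social Sciences 3, 313-327.

\noindent Le Breton M, Owen G, Weber S (1992). Strongly balanced cooperative games. International Journal of Game Theory 20, 419-427.

\noindent Martin RK, Rardin RL, Campbell BA (1990). Polyhedral characterization of discrete dynamic programming. Operations Research 38, 127-138.

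\noindent Owen G (1972). Multilinear extensions of games. Management Science 18, P64-P79.

\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.

\noindent Shapley LS (1971). Cores of convex games. International Journal of Game Theory 1, 11-26.

\noindent Slater PJ (1978). A characterization of SOFT hypergraphs. Canadian Mathematical Bulletin 21, 335-337.

\noindent Weber RJ (1988). Probabilistic values for games. In: The Shapley Value (AE Roth, ed.), Cambridge University Press, 101-119.

\noindent Winter E (1989). A value for cooperative games with levels structure of cooperation. International Journal of Game Theory 18, 227-240.

\noindent Young HP (1985). Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65-72.

\end{document}
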